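# Sharp Containment Thresholds for a Fractional-Order Social Network with Intermittent, State-Dependent Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who remember their past opinions drift back toward them when contact with others lapses. This paper determines how long such lapses may last if stationary leaders are still to draw $m$ followers into the convex hull of the leaders' states. The followers have Caputo orders $0<\alpha_1\le\dots\le\alpha_m<1$ and interact through bounded nonnegative weights, which may be directed, state-dependent and discontinuous in time. Suppose that every time window of length $T$ carries a fixed amount of influence along a path between each follower and some leader. For large $T$ and all $t\ge1$, the worst-case distance to the hull, relative to its initial value, is shown to be of exact order $\min\{1,T^{\kappa}t^{-\alpha_1}\}$, where $\kappa=m+\alpha_2+\dots+\alpha_m$. A nondecreasing window length $T(t)$ guarantees containment for all such networks if and only if $T(t)=o(t^{\alpha_1/\kappa})$. For reciprocal influence and a common order $\alpha$, the condition becomes $T(t)=o(t^\alpha)$. An influence law is also given for bounded-confidence networks. It preserves connectivity and achieves containment at rate $t^{-\alpha_1}$ whenever each follower initially has a path to a leader strictly inside the confidence threshold.

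## 1 Introduction

Social influence is seldom continuous. Friends lose touch, attention moves elsewhere, and people stop listening to those whose views have become too different from their own. Opinions also depend on past experience, so they keep changing while contact is interrupted. A few leaders who wish to guide a group must therefore reach it often enough to overcome its memory.

Fractional-order dynamics are a standard model of such memory. Coordination of fractional-order agents on a fixed graph was studied in [2], and sufficient conditions for switching graphs appear in [3,4]. Containment, meaning convergence of the followers to the convex hull of the leaders, was treated by frequency-domain methods in [5] and, for unequal orders, in [6]. Related results concern multi-order cooperative systems [7] and a discrete-time bounded-confidence model with memory [8].

Kan, Klotz, Pasiliao and Dixon [1] considered followers of a common order on a directed graph whose edges disappear when opinions differ too much. Their main result states that a potential-field law keeps the graph connected at all times and yields asymptotic containment. No rate is specified. The closest result known to the author on intermittent influence with full memory is the Halanay inequality of Yin [9]. It gives Mittag-Leffler decay for networks of a common order in which all nodes receive feedback during the same intervals and the rest intervals have bounded length. It also allows delays and unstable rest phases, which are not considered here.

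Much more is known without memory. Moreau [10] showed that connectivity accumulated over windows of bounded length suffices for consensus. Containment under switching graphs is treated in [11], and recent quantitative results include [12,13]. In discrete time, Lorenz [14] allowed the windows to grow logarithmically. For cut-balanced consensus, Hendrickx and Tsitsiklis [15] need no bound on the windows. These arguments restart the system at intermediate times, which a Caputo equation does not permit.

This work extends the containment theorem of [1] to unequal orders, arbitrary bounded weights, and graphs that may be disconnected at every instant. For orders below one, the error is bounded by a multiple of $T^\kappa t^{-\alpha_1}$ (Theorem 2), and a periodic network matches this bound in both $T$ and $t$ (Theorem 3). For reciprocal influence and a common order, $\kappa$ is replaced by $1$ (Theorem 4). These estimates give the necessary and sufficient growth conditions on the windows stated in the abstract (Theorem 5). Necessity refers to a guarantee over the whole class of networks, and a particular network may do better.

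The statement in [1] also needs a correction. With one-way ties, the potential-field law can lose an edge permanently, and it can stall when two neighbors lie at the threshold (Section 6). Its convergence is proved here under a margin condition. One additional term in the law gives connectivity and containment from strict initial connectivity alone (Theorem 1 and Corollary 1).

## 2 Preliminaries

For $\nu>0$ let $g_\nu(t)=t^{\nu-1}/\Gamma(\nu)$, and write $(f*u)(t)=\int_0^tf(t-s)u(s)\,ds$. For $\nu\in(0,1]$ and locally bounded measurable $u$, the Caputo equation ${}_0D_t^\nu x=u$ means $x=x(0)+g_\nu*u$. In this range $g_\nu$ is nonincreasing, $\Gamma(\nu)\ge1$ and $\Gamma(1+\nu)\ge\frac12$. Hence
$$
|(g_\nu*u)(s)-(g_\nu*u)(s')|\le4\|u\|_\infty|s-s'|^\nu,\qquad |g_\nu*u|\le2\|u\|_\infty+\|u\|_{L^1}. \tag{1}
$$

Let $E_\nu(z)=\sum_{j\ge0}z^j/\Gamma(\nu j+1)$ be the Mittag-Leffler function. For a parameter $\lambda>0$, put $F_\nu(t)=E_\nu(-\lambda t^\nu)$ and $p_\nu=-F_\nu'$. The following facts are classical [16]. The function $p_\nu$ is a positive nonincreasing probability density on $(0,\infty)$, with Laplace transform $\lambda/(z^\nu+\lambda)$. For $\nu=1$ it equals $\lambda e^{-\lambda t}$. For $\nu<1$,
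$$
F_\nu(t)\asymp t^{-\nu},\qquad p_\nu(t)\asymp t^{-1-\nu}\qquad(t\ge1), \tag{2}
$$
where $\asymp$ denotes two-sided bounds with constants depending on $\nu$ and $\lambda$.

Taking Laplace transforms gives $g_\nu=p_\nu*g_\nu+p_\nu/\lambda$. Therefore, for bounded $b$ and for $\phi_\nu=1+\lambda g_{1+\nu}$,
$$
g_\nu*b=p_\nu*(g_\nu*b+b/\lambda),\qquad \phi_\nu=1+p_\nu*\phi_\nu. \tag{3}
$$
In particular, ${}_0D_t^\nu x=u$ is equivalent to the variation-of-constants formula
$$
x=F_\nu\,x(0)+p_\nu*(x+u/\lambda), \tag{4}
$$
which is also the starting point of [9].

Let $0<\alpha\le\nu\le1$. For any $L>0$, the ramp $h(s)=s/L$ satisfies
$$
h(s)-(p_\nu*h)(s)=\frac1L\int_0^sF_\nu(r)\,dr\le C_0L^{-\alpha}\qquad(0\le s\le L), \tag{5}
$$
with $C_0$ independent of $L$. Indeed, the middle term is at most $1$, and it is $O(L^{-\nu})$ for $L\ge1$.

Now let $m<n$, let $\alpha_1,\dots,\alpha_m\in(0,1]$, and let $P(s)$ be a measurable $m\times n$ matrix with nonnegative entries and unit row sums. For bounded measurable $z:[0,L]\to\mathbb R^n$ define
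$$
(\mathcal Hz)_i=p_{\alpha_i}*(Pz)_i,\qquad i\le m. \tag{6}
$$
Relations involving $\mathcal H$ are understood componentwise for $i\le m$. A scalar function is identified with the vector having that function in every component.

**Lemma 1.** *The following hold for bounded measurable functions on $[0,L]$.*

*(a) Given $f$ and the components $z_j$ with $j>m$, the equation $z=f+\mathcal Hz$ has a unique solution.*

*(b) If $z-\mathcal Hz\le z'-\mathcal Hz'$ and $z_j\le z_j'$ for $j>m$, then $z\le z'$.*

*(c) If $z\ge0$ and $z\ge f+\mathcal Hz$, then this inequality remains true on $[s_0,L]$ when the convolutions start at $s_0$ instead of $0$.*

**Proof.** Consider functions whose last $n-m$ components vanish, with the norm $\sup_{i,s}e^{-s}|z_i(s)|$. On these, $\mathcal H$ is a contraction with factor $\lambda/(1+\lambda)$, which gives (a). In (b), the positive part $\zeta$ of $z-z'$ is such a function and satisfies $\zeta\le\mathcal H\zeta$, so $\zeta=0$. In (c), the discarded part of each integral is nonnegative. ∎

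Applying (c) and renaming $s_0$ as time $0$ will be called *restarting*. It produces a valid inequality for the original system, whose memory is never reset.

**Lemma 2.** *Let $0\le b\le a\le\lambda$ be measurable on $[0,L]$, let $g_\nu*b\le B$, and let $\eta,\varepsilon\ge0$. If a bounded scalar function $z$ satisfies $z\ge p_\nu*\big(z+a(\eta-z)/\lambda\big)-\varepsilon$, then*
$$
z\ge\frac{\eta}{1+B}\,g_\nu*b-\varepsilon\phi_\nu .
$$

**Proof.** Denote the right-hand side by $w$ and put $\theta=\eta/(1+B)$. Then $\eta-w\ge\theta$. By (3),
$$
w=p_\nu*(w+\theta b/\lambda)-\varepsilon\le p_\nu*\big(w+a(\eta-w)/\lambda\big)-\varepsilon .
$$
Apply Lemma 1(b) with $m=1$, $n=2$ and second component $\eta$. ∎

## 3 Problem Formulation

### 3.1 Individual Social Behavior

The group $\mathcal V$ consists of followers $\mathcal V_F=\{1,\dots,m\}$ and leaders $\mathcal V_L=\{m+1,\dots,n\}$, both nonempty. Individual $i$ has a state $q_i\in\mathbb R^d$. The leaders' states are constant, and the followers obey
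$$
{}_0D_t^{\alpha_i}q_i=u_i,\qquad 0<\alpha_1\le\dots\le\alpha_m\le1. \tag{7}
$$
Throughout,
$$
\alpha=\alpha_1,\qquad \kappa=m+\alpha_2+\dots+\alpha_m .
$$

### 3.2 Social Interaction

A fixed set $\mathcal E\subset\mathcal V_F\times\mathcal V$ without loops lists the social ties. The tie $(i,j)$ means that $i$ may listen to $j$, and it may be one-way. As in [1], the social difference is $S_{ij}=\|q_i-q_j\|^2$, and $\delta>0$ is a confidence threshold. The neighbor sets
$$
\mathcal N_i(t)=\{j:(i,j)\in\mathcal E,\ S_{ij}(t)\le\delta\}
$$
define a directed graph $\mathcal G(t)$. The inputs have the form
$$
u_i(t)=\sum_{j\in\mathcal V}a_{ij}(t)\big(q_j(t)-q_i(t)\big),\qquad a_{ij}(t)=0\ \text{ for }j\notin\mathcal N_i(t). \tag{8}
$$

**Assumption 1.** The weights are measurable and nonnegative, and $\sum_ja_{ij}(t)\le M$ for all $i$ and $t$.

A *trajectory* is a continuous solution of (7)–(8) on $[0,\infty)$, together with weights satisfying Assumption 1. The weights may be generated by any dependence on time, state or history. The results apply to every trajectory, so uniqueness of solutions is not needed.

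**Definition 1.** Fix $\mu>0$. An interval $I$ is *connecting* if the edges $(i,j)$ with $\int_Ia_{ij}\ge\mu$ contain a path from every follower to some leader. A trajectory is *$T$-connected on $J$* if every subinterval of $J$ of length $T$ is connecting.

This is the leader-follower form of the condition in [10]. The next definition adapts the cut-balance condition of [15].

**Definition 2.** For $A\subset\mathcal V_F$, let
$$
\mathrm{out}(A)=\sum_{i\in A,\ j\in\mathcal V\setminus A}a_{ij},\qquad \mathrm{in}(A)=\sum_{i\in\mathcal V_F\setminus A,\ j\in A}a_{ij}.
$$
A trajectory is *reciprocal*, with constant $R\ge1$, if at all times
$$
\mathrm{in}(A)\le R\,\mathrm{out}(A)\quad\text{for every }A\subset\mathcal V_F. \tag{9}
$$

For example, (9) holds if $a_{ij}\le Ra_{ji}$ for all followers $i,j$.

### 3.3 Objectives

Let $\mathcal C$ be the convex hull of the leaders' states, and let
$$
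\Delta(t)=\max_{i\in\mathcal V_F}\operatorname{dist}(q_i(t),\mathcal C).
$$
Containment means $\Delta(t)\to0$. The first objective is to find the largest possible value of $\Delta(t)/\Delta(0)$ for a given window length, and from it the windows that guarantee containment. The second is to choose weights that keep an initially connected network connected.

In Theorems 2–5, the positive constants $c,C,c_1,C_1$ depend only on $m$, the orders, $M$, $\mu$ and, where it appears, $R$. The values of $c$ and $C$ may change from line to line.

## 4 Distributed Influence Design

The law of [1] is $u_i=-K_i\nabla_{q_i}\big[\gamma_i(\gamma_i^k+\beta_i)^{-1/k}\big]$, where $K_i,k>0$ and
$$
\gamma_i=\tfrac12\sum_{j\in\mathcal N_i}S_{ij},\qquad \beta_i=\tfrac12\prod_{j\in\mathcal N_i}(\delta-S_{ij}).
$$
As computed there, it has the form (8) with
$$
a_{ij}=K_i\,\frac{k\beta_i+\gamma_i\prod_{l\in\mathcal N_i\setminus\{j\}}(\delta-S_{il})}{k(\gamma_i^k+\beta_i)^{1+1/k}},\qquad j\in\mathcal N_i. \tag{10}
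$$
The quantities $\gamma_i$ and $\beta_i$ never vanish together. For each neighbor set, (10) is therefore a continuous function of $(S_{il})_l\in[0,\delta]^{\mathcal N_i}$, and Assumption 1 holds.

Given $\delta_0<\delta$, call an edge $(i,j)$ of $\mathcal G(t)$ *firm* if $S_{il}(t)\le\delta_0$ for all $l\in\mathcal N_i(t)$. By compactness, the weights (10) of firm edges have a positive lower bound.

To preserve connectivity, the following condition on the initial state is used.

**Assumption 2.** Every follower has a path to a leader in $\mathcal G(0)$ whose edges satisfy $S_{ij}(0)<\delta$.

Under Assumption 2, let the *parent* $\pi(i)$ be the next vertex on a shortest such path from $i$. The parent edges form a forest rooted at the leaders, and $\delta'=\max_iS_{i\pi(i)}(0)<\delta$. Let $\hat a_{ij}$ be any weights satisfying Assumption 1 with a bound $M_0$, for instance (10). The *anchored law* is
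$$
a_{ij}=\hat a_{ij}+\Lambda_i\mathbf 1_{\{j=\pi(i)\}},\qquad j\in\mathcal N_i(t). \tag{11}
$$
The gains $\Lambda_i$ are chosen once, each after that of the parent. The added term then uses only the parent's state.

## 5 Convergence Analysis

The analysis first shows that the anchored law preserves connectivity. It then establishes the general error bound, proves it sharp, and improves it for reciprocal networks. The thresholds follow from these three estimates.

### 5.1 Maintenance of Social Influence

**Theorem 1.** *Under Assumption 2, there are gains $\Lambda_i\ge1$ such that every trajectory of the anchored law satisfies $S_{i\pi(i)}(t)<\delta$ for all followers $i$ and all $t\ge0$. The gains depend only on the forest, the orders, $M_0$ and $\delta'/\delta$.*

**Proof.** Use induction on the distance from the leaders in the forest. Let $j=\pi(i)$. If $j$ is a leader, put $\Omega\equiv0$. Otherwise, the induction hypothesis keeps $q_j$ within $m\sqrt\delta$ of a fixed leader. Also $\|u_j\|\le(M_0+\Lambda_j)\sqrt\delta$. In this case put
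$$
\Omega(r)=\min\{2m,\ 4(M_0+\Lambda_j)r^{\alpha_j}\}.
$$
By (1), in both cases $\|q_j(s)-q_j(s')\|\le\sqrt\delta\,\Omega(|s-s'|)$.

Suppose that $t$ is the first time at which $S_{ij}=\delta$. Apply (4) with $\lambda=\Lambda_i$, writing $F=F_{\alpha_i}$ and $p=p_{\alpha_i}$. On $[0,t]$ we have $q_i+u_i/\Lambda_i=q_j+\zeta$ with $\|\zeta\|\le M_0\sqrt\delta/\Lambda_i$. Thus
$$
\begin{aligned}
q_i(t)-q_j(t)={}&F(t)\big(q_i(0)-q_j(0)\big)+F(t)\big(q_j(0)-q_j(t)\big)\\
&+\int_0^tp(r)\big(q_j(t-r)-q_j(t)+\zeta(t-r)\big)\,dr .
\end{aligned}
$$
Since $F(t)\Omega(t)\le\int_t^\infty p\,\Omega$, taking norms and dividing by $\sqrt\delta$ gives
$$
1\le\sqrt{\delta'/\delta}+\int_0^\infty p(r)\Omega(r)\,dr+M_0/\Lambda_i .
$$
For every $r_0>0$, the integral is at most $\Omega(r_0)+2mE_{\alpha_i}(-\Lambda_ir_0^{\alpha_i})$. Choose $r_0$ small and then $\Lambda_i$ large, so that the right-hand side is less than $1$. This choice does not depend on $t$ or on the trajectory, so no such $t$ exists. ∎

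### 5.2 Convergence under Intermittent Influence

From now on $\lambda=M$, except in the proof of Theorem 4, where $\lambda=2M$. The matrix in (6) is defined by
$$
(P(s)z)_i=z_i+\frac1\lambda\sum_ja_{ij}(s)(z_j-z_i). \tag{12}
$$
Given the weights of a trajectory, let $x$ be the solution of
$$
x_i=F_{\alpha_i}+(\mathcal Hx)_i\quad(i\in\mathcal V_F),\qquad x_j=0\quad(j\in\mathcal V_L).
$$
By (4), this is the scalar network with the same weights, with followers starting at $1$ and leaders at $0$. It is continuous, and Lemma 1(b) gives $0<F_{\alpha_i}\le x_i\le1$ for the followers.

**Lemma 3.** *For every $t>0$, $\Delta(t)\le\Delta(0)\max_ix_i(t)\le\Delta(0)$. Moreover, there are a number $U\ge\max_ix_i(t)$, a follower $i^*$, a time $s^*\in(t/2,t]$ and a continuous function $y\ge0$ on $[0,t]$ such that*
$$
y\ge\mathcal Hy-\varepsilon,\qquad y_j\ge U\ \ (j\in\mathcal V_L),\qquad y_{i^*}(s^*)=0, \tag{13}
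$$
*where $\varepsilon=2C_0t^{-\alpha}$.*

**Proof.** By (4) and (12), $q_i(s)$ is an average of $q_i(0)$ and earlier states of the group. The distance to $\mathcal C$ is convex, so $e_i=\operatorname{dist}(q_i,\mathcal C)$ satisfies $e_i\le F_{\alpha_i}\Delta(0)+(\mathcal He)_i$. It vanishes for leaders. Lemma 1(b) gives $e\le\Delta(0)x$.

Let $U$ be the maximum of $x_i(s)-2(1-s/t)$ over followers $i$ and $s\in[0,t]$, attained at $(i^*,s^*)$. Then $U\ge\max_ix_i(t)>0$. Since $x\le1$, it follows that $s^*>t/2$. Put
$$
y_j(s)=U+2(1-s/t)-x_j(s),\qquad j\in\mathcal V.
$$
Then $y\ge0$, and the last two conditions in (13) hold. By (5) with $L=t$,
$$
(y-\mathcal Hy)_i\ge(U+1)F_{\alpha_i}-2C_0t^{-\alpha}\ge-\varepsilon .\qquad∎
$$

**Theorem 2.** *Let $T\ge1$ and $t>0$, and let a trajectory be $T$-connected on $[t/4,t]$. If $\alpha_m<1$, then*
$$
\Delta(t)\le C\min\{1,\ T^\kappa t^{-\alpha}\}\,\Delta(0). \tag{14}
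$$
*If $\alpha_m=1$, the same bound holds with $e^{CT}$ in place of $T^\kappa$.*

**Proof.** Since $\Delta(t)\le\Delta(0)$, we may assume $mT\le t/4$, and it suffices to bound the number $U$ of Lemma 3. Put $s_r=s^*-(m-r)T$ and $W_r=[s_{r-1},s_r]$. The windows $W_1,\dots,W_m$ lie in $[t/4,t]$, so they are connecting.

In a connecting interval, every nonempty set of followers has an outgoing edge with integrated weight at least $\mu$. We can therefore choose, successively, distinct followers $v_1,\dots,v_m$ and vertices $j_r\in\mathcal V_L\cup\{v_1,\dots,v_{r-1}\}$ such that $\int_{W_r}a_{v_rj_r}\ge\mu$. Define
$$
\rho_i=\min\{1,\ \mu p_{\alpha_i}(mT)/\lambda\},\qquad \eta_0=U,\qquad \eta_r=\max\{0,\ \rho_{v_r}\eta_{r-1}-\varepsilon\}.
$$

We claim that $y_j\ge\eta_r$ on $[s_r,s^*]$ for every $j\in\mathcal V_L\cup\{v_1,\dots,v_r\}$. For $r=0$ this is part of (13). Because $\eta_r\le\eta_{r-1}$, the induction step concerns only $v_r$. For $s\in[s_r,s^*]$, discarding nonnegative terms in (13) gives
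$$
y_{v_r}(s)\ge\frac1\lambda\int_{W_r}p_{\alpha_{v_r}}(s-\tau)\,a_{v_rj_r}(\tau)\,y_{j_r}(\tau)\,d\tau-\varepsilon\ge\rho_{v_r}\eta_{r-1}-\varepsilon .
$$
Together with $y\ge0$, this proves the claim.

The last follower admits a better estimate, which is needed for the sharp exponent. Write $v=v_m$, $\nu=\alpha_v$ and $\eta=\eta_{m-1}$. On $W_m$, every vertex $j\ne v$ has $y_j\ge\eta$. If $i^*\ne v$, this forces $\eta=0$.

If $i^*=v$, put $a=\sum_ja_{vj}$ and restart at $s_{m-1}$. Then
$$
y_v\ge p_\nu*\big(y_v+a(\eta-y_v)/\lambda\big)-\varepsilon .
$$
The function $b=\mu a/\int_{W_m}a$ satisfies $b\le a$ and has integral $\mu$. By (1), $g_\nu*b\le2M+\mu$. Lemma 2, evaluated at the end of the window, yields
$$
0\ge\frac{\eta\,\mu\,g_\nu(T)}{1+2M+\mu}-\varepsilon\phi_\nu(T).
$$
Since $\phi_\nu(T)/g_\nu(T)\le CT$, in both cases $\eta\le CT\varepsilon$.

On the other hand, $\eta\ge U\prod_{i\ne v}\rho_i-(m-1)\varepsilon$. Hence
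$$
U\le C\,T\,t^{-\alpha}\prod_{i\ne v}\rho_i^{-1}. \tag{15}
$$
If $\alpha_m<1$, then (2) gives $\rho_i^{-1}\le CT^{1+\alpha_i}$, and $1+\sum_{i\ne v}(1+\alpha_i)\le\kappa$. For arbitrary orders in $(0,1]$, $\rho_i^{-1}\le Ce^{CT}$. ∎

**Corollary 1.** *For arbitrary orders in $(0,1]$, a trajectory satisfies $\Delta(t)=O(t^{-\alpha})$ in each of the following cases.*

*(a) Assumption 2 holds, and the anchored law is used with the gains of Theorem 1.*

*(b) The potential-field law (10) is used, and there are $\delta_0<\delta$, $\tau>0$ and $T\ge1$ with the following property. In each interval of length $T$, the edges that are firm for a total time at least $\tau$ contain a path from every follower to a leader.*

**Proof.** In (a), Theorem 1 makes the trajectory $1$-connected with $\mu=1$. In (b), it is $T$-connected with $\mu$ equal to $\tau$ times the lower bound on firm weights. Apply Theorem 2. ∎

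### 5.3 Sharpness of the Rate

**Theorem 3.** *Let $\alpha_m<1$, and fix $M,\mu,\delta>0$ and the leaders' states. There are $c>0$ and $T_0$ with the following property. For every $T\ge T_0$, there are ties and a trajectory, $T$-connected on $[0,\infty)$, such that $\Delta(0)>0$ and*
$$
\Delta(t)\ge c\min\{1,\ T^\kappa t^{-\alpha}\}\,\Delta(0)\qquad\text{for all }t\ge1. \tag{16}
$$

**Proof.** The network is a chain whose consecutive links are active half a period apart. In between, every follower is pulled back toward follower $1$.

Fix $\ell\ge\max\{1,\mu/M\}$ with $3\mu\ell^{\alpha-1}\le\frac14$, and let $T\ge T_0=4\ell$. Put $J_i=[0,\ell]+T\mathbb Z$ for odd $i$, and $J_i=[T/2,T/2+\ell]+T\mathbb Z$ for even $i$. With $b_i=(\mu/\ell)\mathbf 1_{J_i}$, set
$$
a_{i,i+1}=b_i\quad(1\le i\le m),\qquad a_{i1}=M-b_i\quad(2\le i\le m). \tag{17}
$$
These pairs are the only ties. Assumption 1 holds, and every interval of length $T$ is connecting. For every follower, including $i=1$,
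$$
(Pz)_i=(1-b_i/M)z_1+(b_i/M)z_{i+1}.
$$

Choose a unit vector $\xi$, and label the leaders so that $q_{m+1}$ maximizes $\langle\xi,\cdot\rangle$ on $\mathcal C$. Start all followers at $q_{m+1}+\Delta_0\xi$, where $0<\Delta_0<\sqrt\delta$. Then $q_i=q_{m+1}+\Delta_0x_i\xi$ defines a trajectory in which no tie reaches the threshold, and $\Delta(t)=\Delta_0\max_ix_i(t)$. The other leaders have no influence and are omitted below.

It remains to bound $x_1(t)$ from below. Only the validity of (17) on $[t/2,t]$ will be used. Let $0<L\le t/2$, to be chosen later, and restart at $t-L$. On the resulting interval $[0,L]$,
$$
(x-\mathcal Hx)_1\ge F_\alpha(t),\qquad (x-\mathcal Hx)_i\ge0\quad(2\le i\le m). \tag{18}
$$

*Step 1: transmission along the chain.* Define $z_{m+1}=1$ and $z_i=p_{\alpha_i}*(b_iz_{i+1})/M$ for $i=m,\dots,2$. Then $0\le z_i\le1$. The sets $J_{i-1}$ and $J_i$ are at distance at least $T/4\ge1$. For $s\in J_{i-1}$, (2) therefore gives
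$$
(p_{\alpha_i}*b_i)(s)\le\mu\sum_{j\ge0}p_{\alpha_i}(T/4+jT)\le CT^{-1-\alpha_i}.
$$
Multiplying these estimates, we find a constant $C_1\ge1$ such that
$$
z_2\le\sigma:=\min\{1,\ C_1T^{1-\kappa}\}\quad\text{on }J_1. \tag{19}
$$
This also holds for $m=1$, where $\sigma=1$.

*Step 2: averaging the first link.* Put $G=g_\alpha*b_1$ and $\bar G=(\mu/T)g_{1+\alpha}$. The function $b_1-\mu/T$ has absolute value at most $\mu/\ell$. Its integral over any interval has absolute value at most $\mu$. Split its convolution with $g_\alpha$ at lag $\ell$, and apply the second mean value theorem to the lags above $\ell$. This gives
$$
|G-\bar G|\le\frac\mu\ell\,g_{1+\alpha}(\ell)+\mu g_\alpha(\ell)\le3\mu\ell^{\alpha-1}\le\frac14 .
$$

*Step 3: a supersolution.* Define
$$
Y=2\sigma\big(\bar G+\tfrac14\big),\qquad y_1=2\sigma G,\qquad y_i=Y+z_i\quad(2\le i\le m+1).
$$
By Step 2, $Y-\sigma\le y_1\le Y$. We check that $y\ge\mathcal Hy$.

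For $i\ge2$, we have $(Py)_i\le Y+b_iz_{i+1}/M$. Also $p_{\alpha_i}*Y\le Y$, because $Y$ is nonnegative and nondecreasing. Hence $(\mathcal Hy)_i\le y_i$.

For $i=1$, (19) gives $y_2-y_1\le2\sigma$ on $J_1$. Thus $(Py)_1\le2\sigma(G+b_1/M)$, and (3) gives $(\mathcal Hy)_1\le y_1$.

Now choose $L=\min\{t/2,\ c_1T^{\kappa/\alpha}\}$, with $c_1$ so small that
$$
2\sigma\bar G(L)\le4C_1\mu\,T^{-\kappa}L^\alpha\le\tfrac14 .
$$
Then $y_1(L)\le Y(L)\le\frac34$.

*Step 4: comparison.* Let $h(s)=s/L$ and $\varepsilon=C_0L^{-\alpha}$. Put
$$
w_1=h-y_1,\qquad w_i=h-y_i-(m+1-i)\varepsilon\quad(2\le i\le m+1).
$$
Then $w_{m+1}\le0$. By (5) and Step 3,
$$
(w-\mathcal Hw)_1\le\varepsilon+(m-1)\varepsilon=m\varepsilon,
$$
while for $2\le i\le m$,
$$
(w-\mathcal Hw)_i\le\varepsilon-(m+1-i)\varepsilon+(m-i)\varepsilon=0 .
$$
Lemma 1(b) and (18) give $x\ge F_\alpha(t)\,w/(m\varepsilon)$. Since $w_1(L)\ge\frac14$, returning to the original time variable and using (2) yields
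$$
x_1(t)\ge\frac{F_\alpha(t)}{4m\varepsilon}\ge c\,(L/t)^\alpha .
$$
This is (16). ∎

### 5.4 Reciprocal Influence

The network (17) relies on strong one-way influence. Under reciprocity, the exponent of $T$ no longer grows with the size of the group. The proof uses weighted sums of the ordered states, a device taken from [15] (see also [17] for discrete time). Concavity allows these sums to be combined with the memory integral.

**Theorem 4.** *Let all followers have the same order $\alpha\in(0,1)$. If $T\ge1$, $t>0$, and a reciprocal trajectory is $T$-connected on $[t/4,t]$, then*
$$
\Delta(t)\le C\min\{1,\ Tt^{-\alpha}\}\,\Delta(0).
$$
*For each $T\ge T_0$, some reciprocal trajectory that is $T$-connected on $[0,\infty)$ attains this bound, up to a constant factor, for all $t\ge1$.*

**Proof.** For the last assertion, let each follower listen only to leader $m+1$, with weight $b_1$. Then $\mathrm{in}(A)=0$ for all $A$, and Theorem 3 with one follower applies to each.

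For the upper bound, take $\lambda=2M$, $N=\lceil T^{1/\alpha-1}\rceil$ and $L=NT$. Then $T\le L^\alpha\le2T$. We may assume $mL\le t/4$, since otherwise $Tt^{-\alpha}\ge c$.

Apply Lemma 3 and restart at $s^*-mL$. On $[0,mL]$, let $z$ solve $z=\mathcal Hz$ with leader components equal to $1$. Then $0\le z\le1$. By (3), (13) and Lemma 1(b), $y\ge Uz-\varepsilon\phi_\alpha$. In particular,
$$
Uz_{i^*}(mL)\le\varepsilon\phi_\alpha(mL)\le CTt^{-\alpha}.
$$
It therefore suffices to prove that $\min_iz_i(mL)\ge c$.

*Step 1: an inequality for ordered states.* Order the follower components as $z_{[1]}\le\dots\le z_{[m]}$, breaking ties by index. Put $z_{[0]}=0$ and $z_{[m+1]}=1$. Let $A_j$ be the set of the $j$ lowest followers.

Fix $r\in\{1,\dots,m\}$. Define $\omega_j=0$ for $j>r$ and $\omega_j=1+R\omega_{j+1}$ for $1\le j\le r$, and let
$$
\Psi(z)=\sum_{j=1}^m\omega_jz_{[j]}.
$$
The $\omega_j$ are nonincreasing, so $\Psi$ is the minimum, over all orderings of the followers, of the corresponding linear forms. It is therefore superadditive and positively homogeneous. Since $\omega_r=1$, we have $z_{[r]}\le\Psi(z)\le Cz_{[r]}$.

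Let $\chi_j$ be the indicator vector of $\mathcal V\setminus A_j$. These vectors are ordered in the same way as $z$, so
$$
z=\sum_{j=0}^m(z_{[j+1]}-z_{[j]})\chi_j,\qquad \Psi(z)=\sum_{j=0}^m(z_{[j+1]}-z_{[j]})\Psi(\chi_j).
$$
Clearly $\Psi(P\chi_0)=\Psi(\chi_0)$. For $j\ge1$, the choice $\lambda=2M$ makes $P\chi_j$ at most $\frac12$ on $A_j$ and at least $\frac12$ on the other followers. Its $j$ lowest components can thus be taken to be those in $A_j$. By (9),
$$
\lambda\big(\Psi(P\chi_j)-\Psi(\chi_j)\big)\ge\omega_j\,\mathrm{out}(A_j)-\omega_{j+1}\,\mathrm{in}(A_j)\ge(\omega_j-R\omega_{j+1})\,\mathrm{out}(A_j).
$$
The last coefficient is $1$ for $j\le r$ and $0$ for $j>r$. Superadditivity now gives
$$
\Psi(Pz)\ge\Psi(z)+\lambda^{-1}\mathrm{out}(A_r)\,(z_{[r+1]}-z_{[r]}). \tag{20}
$$

Write $\psi(s)=\Psi(z(s))$. All followers share the kernel $p_\alpha$, and $\Psi$ is a minimum of linear forms. Hence
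$$
\psi\ge p_\alpha*\Psi(Pz). \tag{21}
$$
By (4), each $z_i$ is the convolution of $g_\alpha$ with a function bounded by $M$. Thus (1) gives $|\psi(s)-\psi(s')|\le C|s-s'|^\alpha$.

*Step 2: downward induction on $r$.* We show that $z_{[r]}\ge\eta_r$ on $[(m+1-r)L,\,mL]$, with $\eta_r>0$ depending only on $m,\alpha,M,\mu,R$. For $r=m+1$, take $\eta_{m+1}=1$.

Assume the claim for $r+1$, and write $\eta=\eta_{r+1}$. Fix $s\in[(m+1-r)L,\,mL]$. On $[s-L,s]$, define $a=\mathrm{out}(A_r)/m$ where $\psi<\eta/2$, and $a=M$ elsewhere. Then $\mathrm{out}(A_r)/m\le a\le M$. Since $z_{[r+1]}-z_{[r]}\ge\max\{0,\eta-\psi\}$, (20) implies
$$
\Psi(Pz)\ge\psi+a(\eta/2-\psi)/\lambda. \tag{22}
$$

Choose a constant $\tau\in(0,1]$ such that $\psi$ varies by at most $\eta/2$ on intervals of length $\tau$. Divide $[s-L,s]$ into $N$ windows of length $T$. In each window there are two possibilities.

- If $\psi<\eta$ throughout, then $z_{[r]}<z_{[r+1]}$ throughout. By continuity, $A_r$ is constant on the window. The window is connecting, so $\int a\ge\mu/m$.
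- Otherwise, $\psi\ge\eta/2$ on a subinterval of length $\tau$, so $\int a\ge M\tau$.

Put $\mu'=\min\{\mu/m,M\tau\}$. Rescaling $a$ on each window gives a function $0\le b\le a$ whose integral over each window is exactly $\mu'$.

Since $\Psi(Pz)\ge0$, inequality (21) may be restarted at $s-L$. In the new time variable,
$$
(g_\alpha*b)(L)\ge N\mu'g_\alpha(L)\ge\mu'/\Gamma(\alpha).
$$
At any time, the current and preceding windows contribute at most $2M+2\mu'$ to $g_\alpha*b$, by (1). The earlier windows contribute at most
$$
\mu'\sum_{j=1}^Ng_\alpha(jT)\le\mu'g_{1+\alpha}(L)/T\le4\mu'.
$$
By (21), (22) and Lemma 2 with $B=2M+6\mu'$,
$$
\psi(s)\ge\frac{\eta\mu'}{2(1+B)\Gamma(\alpha)}.
$$
Since $\psi\le Cz_{[r]}$, the induction is complete. The case $r=1$ gives $\min_iz_i(mL)\ge c$. ∎

### 5.5 Critical Growth of the Windows

Let $T:[0,\infty)\to[1,\infty)$ be nondecreasing. Say that a trajectory *has windows $T(\cdot)$* if $[s,s+T(s)]$ is connecting for all sufficiently large $s$.

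**Theorem 5.** *Fix $m$, $M$, $\mu$, $\delta$, the leaders' states, and orders with $\alpha_m<1$.*

*(a) Containment holds for all ties and all trajectories with windows $T(\cdot)$ if and only if $T(t)=o(t^{\alpha/\kappa})$.*

*(b) Suppose that all orders equal $\alpha$, and fix $R\ge1$. Containment holds for all ties and all reciprocal trajectories with windows $T(\cdot)$ if and only if $T(t)=o(t^\alpha)$.*

**Proof.** For large $t$, a trajectory with windows $T(\cdot)$ is $T(t)$-connected on $[t/4,t]$. Sufficiency follows from Theorems 2 and 4.

For necessity in (a), suppose that $T(t_j)\ge\theta t_j^{\alpha/\kappa}$ for some $\theta>0$ and some sequence $t_j\to\infty$. Passing to a subsequence, assume that $t_1\ge\ell$, $t_{j+1}>4t_j$ and $T_j:=T(t_j)/2\ge4\ell$.

Use the ties and initial states of Theorem 3, with zero weights before $t_1$. On $[t_j,t_{j+1})$ use (17) with period $T_j$, except that all $b_i$ equal $\mu/\ell$ on $[t_j,t_j+\ell)$.

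If $s\in[t_j,t_{j+1})$, then $[s,s+T(s)]$ contains $[s,s+2T_j]$. The latter contains either a full period inside $[t_j,t_{j+1}]$ or the interval $[t_{j+1},t_{j+1}+\ell]$. In both cases it is connecting, so the trajectory has windows $T(\cdot)$.

The pattern (17) holds on $[2t_j,4t_j]$. The proof of Theorem 3 therefore gives
$$
\Delta(4t_j)\ge c\min\{1,\ T_j^\kappa(4t_j)^{-\alpha}\}\,\Delta(0),
$$
which is bounded away from zero. For necessity in (b), give every follower the one-follower version of this schedule, for which $\kappa=1$. ∎

**Remark.** The restriction $\alpha_m<1$ is essential. Suppose that $\alpha_1<\alpha_m=1$. By Theorem 2, windows $T(t)\le c\log t$ still guarantee containment. In the proof of Theorem 3, the exponential kernel of follower $m$ gives (19) with $\sigma=\min\{1,Ce^{-MT/4}\}$. Steps 2–4 then apply with $L=\min\{t/2,\ c_1e^{MT/(4\alpha)}\}$ and yield $x_1(t)\ge c\min\{1,e^{MT/4}t^{-\alpha}\}$. The construction above shows that $T(t)=C\log t$ fails to guarantee containment when $C$ is large. A single memoryless follower thus lowers the critical window length from a power of $t$ to order $\log t$.

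## 6 Examples

The first two examples explain the hypotheses of Corollary 1. References to the claims of [1] are to its arXiv version.

**Example 1 (loss of an edge).** Take $d=\delta=k=1$ and a common order $\alpha\in(0,1]$. Let leader $3$ be at $0$, let the ties be $(1,2)$ and $(2,3)$, and let $q_1(0)=\frac32$ and $q_2(0)=\frac34$. Assumption 2 holds. With one neighbor, (10) reduces to $a_{ij}=2K_i$, so $q_2(t)=\frac34E_\alpha(-2K_2t^\alpha)$.

Define $t_0$ by $q_2(t_0)=\frac14$, and choose $K_1$ with $2K_1g_{1+\alpha}(t_0)\le\frac18$. Since $|u_1|\le2K_1$, we have $q_1\ge\frac{11}8$ up to time $t_0$. Hence $q_1-q_2$ first reaches $1$ at some $t_1<t_0$, and $u_1\le0$ until then. Continue with $u_1=0$. For $t\ge t_1$,
$$
q_1(t)=\tfrac32+\int_0^{t_1}g_\alpha(t-s)u_1(s)\,ds
$$
is nondecreasing, while $q_2$ is strictly decreasing. Thus $S_{12}>1$ for all $t>t_1$, and this is a trajectory of (10) with $q_1\ge\frac{11}8$ forever. With one-way ties, initial connectivity therefore implies neither lasting connectivity nor containment under (10). The anchored law restores both.

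**Example 2 (stalling).** Take $\delta=1$ and one follower at the origin of $\mathbb R^2$, tied to leaders at $(1,0)$ and $(0,1)$. Both edges belong to $\mathcal G(0)$, but both weights (10) vanish. The constant state is a trajectory that is connected at all times and remains outside $\mathcal C$. The margin in Corollary 1(b) therefore cannot simply be omitted.

**Example 3 (size of the thresholds).** For seven followers of order $\frac12$, we have $\kappa=10$. Containment is guaranteed on all directed networks exactly when $T(t)=o(t^{1/20})$. On reciprocal networks it is guaranteed exactly when $T(t)=o(t^{1/2})$.

## 7 Conclusion

For stationary leaders, bounded nonnegative weights and Caputo orders below one, the worst-case containment error has been determined up to constants, jointly in time and window length. The critical growth of the windows is $t^{\alpha/\kappa}$ for directed networks and $t^\alpha$ for reciprocal networks of a common order. With an anchor term, strict initial connectivity suffices for containment in the bounded-confidence model. The sharp exponent for reciprocal networks with unequal orders is not determined here. Orders above one would require a different argument, because the kernel $p_\nu$ then changes sign.
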